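\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sam}{\nabla\hat f^{\mathrm{SAM}}_{S,\rho}}
\newcommand{\emax}{\overline{\eta}}
\newcommand{\emin}{\underline{\eta}}

\title{A Short Convergence Proof for GSAM with\\ Increasing Batch Size or Decaying Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap guided sharpness-aware minimization (GSAM) adds an orthogonal ascent step to sharpness-aware minimization (SAM). Harada and Iiduka gave conditions under which mini-batch GSAM reaches an $\epsilon$-approximate stationary point when the batch size increases or the learning rate decays. We prove their theorems in about one page. The ascent direction is never longer than the difference of the two gradients that GSAM computes. Hence GSAM is stochastic gradient descent with a small bias, and one descent inequality handles every schedule. The proof uses neither Hessians nor a variance bound, allows any batch size, and gives explicit values to two constants that the original statements leave unspecified. An example shows that, for a constant batch size, these constants cannot be taken arbitrarily small.
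\end{abstract}

\section{Introduction}
A neural network is usually trained by minimizing an empirical loss $f_S=\frac1n\sum_{i=1}^n f_i$, where $f_i$ is the nonconvex loss of the $i$-th example in a training set $S$. To favor flat minima, SAM \citep{foret} evaluates the gradient after moving a distance $\rho$ uphill. GSAM \citep{zhuang} also takes an ascent step, with weight $\alpha$, orthogonal to this perturbed gradient.

In practice these methods are run with a schedule for the batch size or the learning rate. The main results of \citet[Theorems 3 and 4]{harada} state that GSAM attains precision $\epsilon$ with an increasing batch size and a constant learning rate, and with a constant batch size and a cosine or linear learning rate. Their proof compares GSAM with full-batch SAM and follows the loss at a randomly perturbed point. It needs a variance formula for sampling without replacement, a noise bound obtained by integrating Hessians, separate estimates of three error terms, a division of $\epsilon^2$ into six parts, and explicit sums for each schedule.

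\medskip\noindent
\textbf{Contribution:} We compare GSAM with stochastic gradient descent (SGD) \emph{on the same mini-batch} and follow the unperturbed loss. Sampling noise then cancels in expectation, and none of the ingredients just listed is needed. The two search directions differ by at most $(1+|\alpha|)\rho L$ on average, where $L$ is the mean smoothness constant (Theorem~\ref{thm:noise}). This gives one bound for all batch sizes and learning rates (Theorem~\ref{thm:bound}). Substituting the hypotheses of Harada and Iiduka into it yields both of their theorems, with explicit constants (Theorems~\ref{thm:inc} and~\ref{thm:dec}; see Table~\ref{tab}).

Their statements contain two unspecified constants $B$ and $C$, so we also examine the strictest reading, in which these are the smallest numbers their proof admits. Under that reading, one more paragraph proves the increasing-batch theorem, whereas the constant-batch theorem is false for large $\alpha$ (Section~\ref{sec:example}).

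\begin{table}[ht]
\centering
\caption{What the two analyses require. Both assume smooth losses, a lower bound on $f_S$, and a bound $G$ on the gradients along the run. $T$ is the number of steps.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{harada} & This paper\\
\midrule
Second derivatives, variance bound & required & not required\\
Batch size & reaches $n$, or $\Omega(\epsilon^{-4})$ & arbitrary\\
Constants $B$, $C$ & depend on the trajectory & $B=0$, $C=1/(4G)$\\
Radius for the rate $O(T^{-1/4})$ & $\rho=O(T^{-1})$ & $\rho=O(T^{-1/4})$\\
\bottomrule
\end{tabular}
\end{table}

\noindent
\textbf{Related work:} The descent argument below is the standard one for nonconvex SGD \citep{ghadimi}, in its form for biased gradients \citep[Section 4]{ajalloeian}. \citet{khanh} treated deterministic SAM as an inexact gradient method. \citet{si} obtained bounds with an $O(\rho^2)$ floor for stochastic SAM with a fixed radius, and \citet{oikonomou} analyzed SAM under general sampling without bounded variance. These results do not include the GSAM ascent step. That its direction is a projection of the difference of two gradients is recorded in \citet[Section 4.2]{zhuang}. Our contribution is to use this fact to reduce the theorems of Harada and Iiduka to the biased-gradient argument.

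\section{SAM problem and GSAM}
\subsection{SAM problem and its approximation}
Norms are Euclidean. Fix $\rho\ge0$ and $u\in\R^d$ with $\|u\|\le\rho$. Put $e(g)=\rho g/\|g\|$ for $g\ne0$, and $e(0)=u$. The SAM objective is $\max_{\|z\|\le\rho}f_S(x+z)$. Linearizing the inner problem leads to the approximate gradient \citep{foret}
\[
\sam(x):=\nabla f_S\bigl(x+e(\nabla f_S(x))\bigr),
\]
whose norm is the quantity to be made small.

\subsection{Mini-batch GSAM algorithm}
The inputs are $x_0\in\R^d$, $\alpha\in\R$, and deterministic batch sizes $b_t\in\{1,\dots,n\}$ and learning rates $\eta_t\ge0$. At step $t$, draw a uniformly random set $S_t\subset\{1,\dots,n\}$ of size $b_t$, independently of the past, and put $f_{S_t}=\frac1{b_t}\sum_{i\in S_t}f_i$. GSAM computes
\begin{equation}\label{eq:gsam}
\begin{gathered}
g_t=\nabla f_{S_t}(x_t),\qquad e_t=e(g_t),\qquad p_t=\nabla f_{S_t}(x_t+e_t),\\
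d_t=-p_t+\alpha q_t,\qquad x_{t+1}=x_t+\eta_td_t,
\end{gathered}
\end{equation}
where $q_t$ is the component of $g_t$ orthogonal to the span of $p_t$. Harada and Iiduka write $\nabla f_{S_t\perp}(x_t)$ for $q_t$.

\begin{assumption}\label{ass}
{\rm(A1)} Each $f_i$ is differentiable, and $\nabla f_i$ is $L_i$-Lipschitz.

{\rm(A2)} $f_S^\star:=\inf f_S>-\infty$.

{\rm(A3)} There is $G>0$ such that $\|p_t\|$, $\|q_t\|$ and $\|\sam(x_t)\|$ are at most $G$ at every step of every run considered.
\end{assumption}

Conditions (A1) and (A3) are among the hypotheses of \citet{harada}, and (A2) is used in their proof. Write
\[
L=\frac1n\sum_{i=1}^nL_i,\qquad a=1+|\alpha|,\qquad \Delta=f_S(x_0)-f_S^\star,\qquad
M_T=\min_{0\le t<T}\E\bigl\|\sam(x_t)\bigr\|.
\]
Let $\E_t$ be expectation conditional on $S_0,\dots,S_{t-1}$. Each iterate takes finitely many values, so all expectations exist.

\subsection{Search direction noise between GSAM and SGD}
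On the mini-batch $S_t$, SGD would move in the direction $-g_t$. The first theorem bounds the deviation from this direction, and the second converts it into a bound on $M_T$. Both are proved in Appendix~\ref{app:A}.

\begin{theorem}[Upper bound of the search direction noise]\label{thm:noise}
Under {\rm(A1)}, $\E_t\|d_t+g_t\|\le a\rho L$ for all $t$.
\end{theorem}

\begin{theorem}[Upper bound for arbitrary schedules]\label{thm:bound}
Under Assumption~\ref{ass}, for any batch sizes and any learning rates with $\sum_{t<T}\eta_t>0$,
\[
M_T\le\rho L+\sqrt{a^2\rho^2L^2+\frac{2\Delta+a^2G^2L\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}}.
\]
\end{theorem}

\subsection{Convergence analysis of GSAM}\label{sec:conv}
We first recall the parameter conditions of \citet[Theorems 3 and 4]{harada}. Let $\epsilon>0$, let $\emax>0$ be the largest learning rate, and let $\sigma^2$ bound the variance of a single-sample gradient. After substituting $\sum_iL_i=nL$ and rearranging, the conditions read
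\begin{equation}\label{eq:HI}
\begin{aligned}
\emax a^2G^2L(1+4\rho^2C^2L^2)&\le\theta\epsilon^2,
&6a\rho GL\Bigl(CG+\frac{B\sigma}{\sqrt{b_0}}\Bigr)&\le\epsilon^2,\\
24\rho GL\sqrt{1+n^2/b_0^2}&\le\epsilon^2,
&\qquad c\sigma\rho C\Bigl(\frac G{\sqrt{b_0}}+\frac{3\sigma\rho CL}{b_0}\Bigr)&\le\emax\epsilon^2.
\end{aligned}
\end{equation}
Here $(\theta,c)$ is $(\frac16,12)$, $(\frac29,24)$ or $(\frac14,24)$ for a constant, cosine or linear learning rate, respectively. We need only the following consequences of \eqref{eq:HI}:
\begin{equation}\label{eq:P}
4\emax a^2G^2L(1+4\rho^2C^2L^2)\le\epsilon^2,\qquad
6a\rho CG^2L\le\epsilon^2,\qquad 24\rho GL\le\epsilon^2.
\end{equation}

The original statements say only that $B$ and $C$ are nonnegative constants. We allow every $B\ge0$, and every $C\ge0$ such that
\begin{equation}\tag{C1}\label{C1}
C\ge\frac1{4G}\quad\text{or}\quad|\alpha|\le15.
\end{equation}
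In particular, $B=0$ and $C=1/(4G)$ work for every $\alpha\in\R$. In the original proof, $C$ is a constant such that, at every step of every run,
\begin{equation}\tag{C2}\label{C2}
\|e_{t+1}-e_t\|\le\rho C\|g_{t+1}-g_t\|,
\end{equation}
and $B$ is the analogous constant for the pair $g_t$, $\nabla f_S(x_t)$.

If \eqref{C2} comes from a Lipschitz bound for $g\mapsto g/\|g\|$ on a set $\{\|g\|\ge\gamma\}$ containing the $g_t$, then \eqref{C1} is automatic in the nontrivial case $\epsilon<G$. Indeed, comparing $g_0$ with $-g_0$ gives $C\ge1/\|g_0\|$, and \eqref{eq:HI} gives $\|g_0\|\le G+\rho nL/b_0\le2G$.

\subsubsection{Increasing batch size and constant learning rate}
The batch schedule of Harada and Iiduka increases in stages and ends with a full-batch stage. Thus, for some fixed $t_*$,
\begin{equation}\label{eq:batch}
b_0\le b_1\le\cdots,\qquad b_t=n\quad(t\ge t_*).
\end{equation}

\begin{theorem}[$\epsilon$-approximation with an increasing batch size]\label{thm:inc}
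Run \eqref{eq:gsam} with batch sizes \eqref{eq:batch} and $\eta_t=\emax$. Suppose that Assumption~\ref{ass} and \eqref{eq:P} hold, where $C$ satisfies \eqref{C1} or \eqref{C2}. Then $M_T\le\epsilon$ for all sufficiently large $T$.
\end{theorem}

This contains Theorem 3 of \citet{harada}, both with explicit constants and with any constants that their proof admits. The proof is in Appendix~\ref{app:B}.

\subsubsection{Constant batch size and decaying learning rate}
Let $b_t=b$, $K=\lceil n/b\rceil$ and $0\le\emin\le\emax$. The cosine schedule, run for $T=KE$ steps, and the linear schedule are
\begin{equation}\label{eq:lr}
\eta_t=\emin+\frac{\emax-\emin}2\Bigl(1+\cos\frac{\pi\lfloor t/K\rfloor}E\Bigr),
\qquad
\eta_t=\emax-(\emax-\emin)\frac tT.
\end{equation}

\begin{theorem}[$\epsilon$-approximation with a decaying learning rate]\label{thm:dec}
Run \eqref{eq:gsam} with any constant batch size and either schedule in \eqref{eq:lr}. Suppose that Assumption~\ref{ass} and \eqref{eq:P} hold, where $C$ satisfies \eqref{C1}. Then $M_T\le\epsilon$ for all sufficiently large $T$.
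\end{theorem}

This gives Theorem 4 of \citet{harada} with explicit constants. Their Appendix C adds the requirement $96G^2\sigma^2\le b\epsilon^4$ when $b<n$, which we do not need. The proof is in Appendix~\ref{app:B}.

\section{An example with small constants}\label{sec:example}
In Theorem~\ref{thm:dec}, one cannot replace \eqref{C1} by \eqref{C2}. The following example, constructed in Appendix~\ref{app:D}, plays no part in the convergence proofs.

\begin{proposition}\label{prop:example}
Let $\epsilon=1/4$ and $b=1$. There are smooth, compactly supported losses on $\R^2$, an initial point, and positive $G,\sigma,\rho,\alpha$ with the following properties, for all sufficiently small $\emax>0$ and all $\eta_t\in[0,\emax]$.
\begin{enumerate}
\item[\rm(a)] Everywhere, $\|\nabla f_i\|\le G$ and the variance is at most $\sigma^2$. Moreover, $96G^2\sigma^2\le b\epsilon^4$, and \eqref{eq:HI} holds for all sufficiently small $B,C\ge0$.
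\item[\rm(b)] All $g_t$ and $\nabla f_S(x_t)$ are positive multiples of one vector. Hence \eqref{C2} and its analogue for $B$ hold for all $B,C\ge0$.
\item[\rm(c)] $M_T>\epsilon$ for every $T$.
\end{enumerate}
\end{proposition}

The step of the original proof that fails here is the estimate of the term $X_{t,2}$ in \citet[Appendix B]{harada}. It identifies $\E_tq_t$ with the full-batch orthogonal component, although $q_t$ depends nonlinearly on the mini-batch gradients. Theorem~\ref{thm:noise} avoids this identification.

\section{Conclusion}
The search direction of GSAM is within $(1+|\alpha|)\rho L$, on average, of that of SGD on the same mini-batch. The usual descent argument for biased gradients therefore proves convergence for increasing batch sizes and for decaying learning rates at once.

\appendix
\section{Proofs of Theorems \ref{thm:noise} and \ref{thm:bound}}\label{app:A}
By (A1), $\nabla f_S$ is $L$-Lipschitz. The only result we quote is the descent lemma \citep[Lemma 5.7]{beck}, which then gives, for all $x,y\in\R^d$,
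\begin{equation}\label{eq:descent}
f_S(y)\le f_S(x)+\langle\nabla f_S(x),y-x\rangle+\frac L2\|y-x\|^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:noise}}
The norm of $q_t$ is the distance from $g_t$ to the span of $p_t$, so $\|q_t\|\le\|g_t-p_t\|$. Since $\|e_t\|\le\rho$,
\[
\|d_t+g_t\|=\|g_t-p_t+\alpha q_t\|\le a\|g_t-p_t\|\le\frac{a\rho}{b_t}\sum_{i\in S_t}L_i.
\]
Each index lies in $S_t$ with probability $b_t/n$, so the right side has conditional mean $a\rho L$.\qed

\subsection{Proof of Theorem \ref{thm:bound}}
Put $h_t=\nabla f_S(x_t)=\E_tg_t$. Theorem~\ref{thm:noise} gives $\|h_t+\E_td_t\|\le a\rho L$. Squaring and dropping $\|\E_td_t\|^2$, we get
\[
2\langle h_t,\E_td_t\rangle\le a^2\rho^2L^2-\|h_t\|^2.
\]
Since $\|d_t\|\le aG$, \eqref{eq:descent} yields
\[
2\E_tf_S(x_{t+1})\le2f_S(x_t)+\eta_t\bigl(a^2\rho^2L^2-\|h_t\|^2\bigr)+a^2G^2L\eta_t^2.
\]
Take expectations, sum over $t<T$, and divide by $\sum_{t<T}\eta_t$:
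\[
\min_{t<T}\E\|h_t\|^2\le a^2\rho^2L^2+\frac{2\Delta+a^2G^2L\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}.
\]
The theorem follows from $\|\sam(x_t)\|\le\rho L+\|h_t\|$ and $\E\|h_t\|\le(\E\|h_t\|^2)^{1/2}$.\qed

\section{General convergence analysis of GSAM and its proof}\label{app:B}
The next theorem allows the batch size and the learning rate to vary together. As in \eqref{eq:lr}, the learning rates may depend on $T$.

\begin{theorem}[$\epsilon$-approximation with general schedules]\label{thm:general}
Suppose that Assumption~\ref{ass} holds and that $\eta_t\in[0,\emax]$ satisfy
\begin{equation}\label{eq:schedule}
\lim_{T\to\infty}\sum_{t<T}\eta_t=\infty,\qquad
\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}\le H.
\end{equation}
Suppose that \eqref{eq:P} holds with $H$ in place of $\emax$, and that either
{\rm(i)} \eqref{C1} holds, with arbitrary batch sizes, or
{\rm(ii)} \eqref{C2} and \eqref{eq:batch} hold.
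Then $M_T\le\epsilon$ for all sufficiently large $T$.
\end{theorem}

\begin{proof}
(i) By (A3), we may assume $\epsilon<G$. Then \eqref{eq:P} gives $\rho L\le\epsilon/24$ and $a^2G^2LH\le\epsilon^2/4$. Also $a\rho L\le2\epsilon/3$: this follows from the middle inequality of \eqref{eq:P} if $C\ge1/(4G)$, and from $a\le16$ otherwise. By Theorem~\ref{thm:bound},
\[
\limsup_{T\to\infty}M_T\le\frac\epsilon{24}+\epsilon\sqrt{\frac49+\frac14}=\frac78\,\epsilon.
\]

(ii) Here we follow the loss at $y_t=x_t+e_t$, as \citet{zhuang} and \citet{harada} do, but only during the full-batch stage. For $t\ge t_*$ we have $p_t=\nabla f_S(y_t)=\sam(x_t)$ and $\langle p_t,d_t\rangle=-\|p_t\|^2$. Put $\kappa=\rho CL$. By \eqref{C2}, $\|e_{t+1}-e_t\|\le\kappa\|x_{t+1}-x_t\|\le\kappa aG\eta_t$, so \eqref{eq:descent} gives
\[
f_S(y_{t+1})\le f_S(y_t)-\eta_t\|p_t\|^2+\kappa aG^2\eta_t+\tfrac12(1+\kappa)^2a^2G^2L\eta_t^2.
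\]
Take expectations and sum over $t_*\le t<T$. The omitted learning rates add up to at most $t_*\emax$. Also $f_S(y_{t_*})$ is bounded independently of $T$, because $\|y_{t_*}-x_0\|\le\rho+t_*\emax aG$. Hence \eqref{eq:schedule}, \eqref{eq:P} and $\frac12(1+\kappa)^2\le1+\kappa^2$ give
\[
\limsup_{T\to\infty}M_T^2\le\kappa aG^2+(1+\kappa^2)a^2G^2LH\le\frac{\epsilon^2}6+\frac{\epsilon^2}4<\epsilon^2.\qedhere
\]
\end{proof}

The general theorem in \citet[Appendix B]{harada}, in which the batch size increases to $n$, assumes $\sum\eta_t\ge T/H_1$ and $\sum\eta_t^2/\sum\eta_t\le H_2+H_3/T$. Its parameter conditions imply \eqref{eq:P} with $H_2$ in place of $\emax$, so it follows by taking $H=H_2$.

\subsection{Proofs of Theorems \ref{thm:inc} and \ref{thm:dec}}
The constant, cosine and linear schedules all satisfy $\eta_t\le\emax$ for every $t$, and $\eta_t\ge\emax/2$ for $t\le T/2$. Therefore
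\begin{equation}\label{eq:sums}
\sum_{t<T}\eta_t\ge\frac{\emax T}4,\qquad\sum_{t<T}\eta_t^2\le\emax\sum_{t<T}\eta_t.
\end{equation}
Apply Theorem~\ref{thm:general} with $H=\emax$.\qed

\section{Convergence rates of Theorems \ref{thm:inc} and \ref{thm:dec}}
For all three learning rate schedules and any batch sizes, Theorem~\ref{thm:bound} and \eqref{eq:sums} give
\[
M_T\le\rho L+\sqrt{a^2\rho^2L^2+a^2G^2L\emax+\frac{8\Delta}{\emax T}}.
\]
Under \eqref{eq:P} and \eqref{C1}, it is thus enough to take $T\ge36\Delta/(\emax\epsilon^2)$, since $\frac49+\frac14+\frac29<(\frac{23}{24})^2$. If $\alpha$ and $G$ do not depend on $T$, then $\emax=\Theta(T^{-1/2})$ and $\rho=O(T^{-1/4})$ give $M_T=O(T^{-1/4})$.

\section{Proof of Proposition \ref{prop:example}}\label{app:D}
We construct losses for which the iterates stay on a segment, and the ascent step of one example offsets the descent of all the others.

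\paragraph{A reference loss.}
Let $v=(1,1)$ and $w=(1,0)$. Fix a smooth, compactly supported $\zeta$ equal to $1$ near $[0,2]^2$. For $0<\rho\le1$, set
\[
F(r,s)=\zeta(r,s)\Bigl(\frac{r^2}2-\rho^2\sin^2\frac{\pi(r-s)}{2\rho}\,\sin\frac{r-\rho}\rho\Bigr).
\]
There is $G\ge1$, independent of $\rho$, such that the gradient and Hessian of $F$ have norm at most $G-1$. For $\tau\in[0,1]$,
\[
\nabla F(\tau v)=\tau w,\qquad\nabla F(\tau v+\rho w)=\lambda(\tau)w,\qquad
\lambda(\tau):=\tau+\rho\Bigl(1-\cos\frac\tau\rho\Bigr)\in[\tau,2\tau].
\]
Fix $n\ge384G^4/\epsilon^4$, and then $\rho$ with $24\rho G^2\sqrt{1+n^2}\le\epsilon^2$.

\paragraph{Prescribing the search directions.}
Given vectors $g,D$, let $\Pi$ be the orthogonal projection onto a line containing $\alpha g-D$, and put $p=-\Pi D$. If $p\ne0$, the GSAM direction formed from $g$ and $p$ is $\Pi D+\alpha(I-\Pi)g=D$. We make two choices, in which $z$ spans the line:
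\[
\begin{array}{c|ccc}
j&g^{(j)}(\tau)&D^{(j)}(\tau)&z\\\hline
1&\tau w&-\lambda(\tau)v&w+\frac{\lambda(\tau)}{\alpha\tau}v\\[3pt]
2&\frac{2n}\alpha\bigl(2+\frac1\alpha\bigr)(1-\tau)w&2n(1-\tau)v&\bigl(1+\frac1\alpha,-1\bigr)
\end{array}
\]
For $0<\tau<1$ we have $\langle v,z\rangle>0$, so the resulting vectors $p^{(j)}(\tau)$ are nonzero. The function $\lambda(\tau)/\tau$ extends smoothly through $0$. Hence, as $\alpha\to\infty$, the functions $p^{(1)}-\lambda w$, $g^{(2)}$ and $p^{(2)}$ tend to $0$ in $C^2[-1,2]$.

\paragraph{Realizing them by losses.}
Let $\varphi\colon[-1,2]\to\R^2$ be smooth and let $\delta\in\{0,\rho\}$. The function
\[
\tau v+(\delta+\nu)w\longmapsto\int_0^\tau\langle\varphi(s),v\rangle\,ds+\nu\langle\varphi(\tau),w\rangle
\]
has gradient $\varphi(\tau)$ at $\nu=0$. Multiply it by a fixed smooth cutoff that equals $1$ near $\{0\le\tau\le1,\ \nu=0\}$ and is supported in $\{-1<\tau<2,\ |\nu|<\rho/2\}$. The product tends to $0$ in $C^2$ when $\varphi$ does, and the supports for the two values of $\delta$ are disjoint.

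For large $\alpha$, we thus obtain smooth, compactly supported $R_1,R_2$, with gradients and Hessians of norm at most $1/24$, such that $F_1=F+R_1$ and $F_2=R_2$ satisfy
\[
\nabla F_j(\tau v)=g^{(j)}(\tau),\qquad\nabla F_j(\tau v+\rho w)=p^{(j)}(\tau)\qquad(0\le\tau\le1).
\]
Fix such an $\alpha$, and take $f_1=\dots=f_{n-1}=F_1$ and $f_n=F_2$. Then $\|\nabla f_i\|\le G$, and we may take $L_i=G$. The variance equals $\frac1n(1-\frac1n)\|\nabla F_1-\nabla F_2\|^2$, which is at most $\sigma^2:=4G^2/n$. By the choices of $n$ and $\rho$, (a) holds for small $\emax$.

\paragraph{The iterates.}
Let $x_0=v/2$ and $\emax<1/(2n)$. By induction, $x_t=\tau_tv$ with $0<\tau_t<1$, where
\[
\tau_{t+1}=\begin{cases}
\tau_t-\eta_t\lambda(\tau_t)&\text{with probability }1-1/n,\\
\tau_t+2n\eta_t(1-\tau_t)&\text{with probability }1/n.
\end{cases}
\]
Both $g^{(j)}(\tau_t)$ are positive multiples of $w$, which proves (b). Since $\lambda(\tau_t)\le2\tau_t$,
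\[
\E_t\bigl[\tau_{t+1}-\tfrac12\bigr]\ge(1-4\eta_t)\bigl(\tau_t-\tfrac12\bigr).
\]
As $4\eta_t<1$, it follows that $\E\tau_t\ge1/2$ for all $t$. Finally, $\lambda(\tau_t)\ge\tau_t$ and $n\ge3$ give
\[
\E\bigl\|\sam(x_t)\bigr\|\ge\Bigl(1-\frac1n\Bigr)\E\lambda(\tau_t)-\frac1{24}\ge\frac13-\frac1{24}>\frac14,
\]
which proves (c).\qed

\section{Limitations}
Like the original analysis, ours assumes the gradient bound (A3), and for a fixed $\rho>0$ it does not give arbitrary precision. For a constant batch size $b<n$, Theorem~\ref{thm:dec} makes no claim when both $C<1/(4G)$ and $|\alpha|>15$. Proposition~\ref{prop:example} shows that some restriction of this kind is necessary, but we have not optimized the numbers $4$ and $15$.

\end{document}
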